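# Limits of recursive methods for incentive problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive formulations of problems with Markov private information use one promise or weight per type. We show that this number cannot in general be reduced. We study the Atkeson–Lucas model with square-root utility and i.i.d., continuously distributed public prices. In certain open sets of monotone taste processes, generically, every continuous recursive representation of the optimal contract needs as many state variables as there are tastes. With a continuum of tastes, no finite number suffices. A second family has constant prices, $K$ tastes, non-monotone transitions and discount factor $2^{-1/(K-2)}$. In it, coming within one percent of the optimal value requires a number of states exponential in $K$.

## 1 Introduction

Recursive methods make dynamic incentive problems tractable by compressing a history into a few numbers. When private shocks are i.i.d., one utility promise or one Pareto weight is enough. When they are Markov, the primal and dual formulations unified by Messner, Pavoni and Sleet (2011) use one promise or weight for each of the $K$ shock values. These formulations are hard to compute for large $K$ and infinite dimensional for a continuum of shocks. Applied work therefore relies on first order approaches, which use two state variables but may be invalid.

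This leaves a basic question open. The number $K$ is an upper bound supplied by particular methods, which describe every efficient continuation. A planner needs only the continuations that her optimal contract reaches, and she may label them in any way she likes. Is there always a better choice of state variable, at least when preferences satisfy single crossing and shocks have monotone likelihood ratios?

We show that there is not. The setting is Example 2 of Messner, Pavoni and Sleet (2011), the Atkeson–Lucas component planner with Markov taste shocks, specialized to square-root utility. We obtain three results.

First, let the planner's shadow price be public, i.i.d. and continuously distributed, with arbitrarily small variance. For every discount factor and every $K\ge3$, there is an open set of $K$-state taste processes for which the optimal contract needs exactly $K$ real state variables. The bound covers every recursion with continuous policies and laws of motion. The processes have full support and strictly monotone likelihood ratios. They can be taken arbitrarily close to an i.i.d. process for which one state variable suffices. For a continuum of tastes, consisting of an interval and an isolated top value, the same construction gives optimal contracts with *no finite dimensional continuous recursive representation*.

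Second, dropping continuity does not remove the difficulty. In the same economies, any incentive compatible contract with $M$ memory states loses at least a constant times $M^{-2/K}$. With the continuum of tastes, the loss vanishes more slowly than every power of $M$.

Third, the loss can be large. The constants in the second result may be small, so we give another family of economies, with constant prices and seasonal, non-monotone tastes. Its discount factor is $2^{-1/(K-2)}$. There, every incentive compatible contract with at most $e^{cK}$ states loses more than one percent of the optimal value, where $c>0$ is a universal constant.

The first two results come from solving the recursive dual problem. After a report, the dual state records a multiplier for each type that is tempted to make that report. We construct economies in which *every* type is tempted to report the highest taste. During a run of such reports, the multipliers carry independent traces of earlier prices, and all of these traces affect later consumption.

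Section 2 reviews related work. Section 3 describes the environment and states the theorems. Section 4 constructs the optimal contract and Section 5 computes its dimension. Section 6 treats approximation. Longer proofs are in Appendix A.

## 2 Literature

Green (1987), Spear and Srivastava (1987), Thomas and Worrall (1990) and Atkeson and Lucas (1992) use a scalar promise as the state. Fernandes and Phelan (2000) handle persistence by adding promises to types who have lied. Marcet and Marimon (2019) use multipliers as states. Messner, Pavoni and Sleet (2011) and Pavoni, Sleet and Messner (2018) develop the recursive dual approach, and our law of motion for weights is an instance of theirs. Recent analyses that allow global constraints to bind, such as Bloedel, Krishna and Leukhina (2025) and Loch-Temzelides (2026), retain one coordinate per type.

Two reductions are known. Fukushima and Waki (2013) shrink the state when the transition kernel is a mixture of a few distributions. The first order approach of Kapička (2013), Farhi and Werning (2013) and Pavan, Segal and Toikka (2014) keeps only local constraints. The closest negative result is that of Battaglini and Lamba (2019), who show that this approach generically fails in a screening model with frequent interaction. The failure of one low dimensional formulation leaves room for others. To our knowledge, no earlier result excludes all of them for a given optimal contract.

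Papadimitriou et al. (2016) and Zhang and Conitzer (2021) show that certain optimal dynamic mechanisms are computationally hard to find. Our bounds concern the memory needed to run a contract, and they use no complexity-theoretic hypothesis.

We borrow two ideas from other fields. Section 5 uses the reachability and observability tests of Kalman (1963), and its conclusion parallels the non-existence of finite dimensional filters in Chaleyat-Maurel and Michel (1984). Section 6.2 uses an entropy argument familiar from one-way communication complexity; see Ablayev (1996).

## 3 An infinite horizon framework

### 3.1 Shocks, plans and constraints

An agent privately observes tastes $\theta_t$ in a compact set $\Theta\subset(0,\infty)$. The first taste has distribution $\nu$, with support $\Theta$. Given $\theta_t$, the next taste has a positive density $\pi(\theta_t,\cdot)$ with respect to $\nu$. Thus $\pi\equiv1$ is the i.i.d. case.

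Period utility is $\theta_t\sqrt{2c_t}$, and we write $a_t=\sqrt{2c_t}$. The shadow price of consumption is $1/z_t$. The $z_t$ are i.i.d., independent of tastes, and publicly observed before the agent reports. Histories are denoted $h^t=(\theta^t,z^t)$, and the common discount factor is $\beta\in(0,1)$.

A *plan* $\alpha=\{a_t\}$ is a sequence of non-negative Borel functions of histories with $E\sum_t\beta^{t-1}a_t^2<\infty$. The planner's payoff is

$$\mathcal F(\alpha)=E\sum_{t\ge1}\beta^{t-1}\Big(\theta_ta_t-\frac{a_t^2}{2z_t}\Big).\tag{1}$$

Let $U_t(h^t)=E[\sum_{s\ge t}\beta^{s-t}\theta_sa_s\mid h^t]$. Fix $(h^{t-1},z_t)$ and let $h^t_l$ be the history that results from report $l$. An agent with taste $\theta$ values this report at

$$u_l(\theta)=\theta a_t(h_l^t)+\beta\int\pi(\theta,m)\,E_zU_{t+1}(h^t_l,m,z)\,\nu(dm).\tag{2}$$

The plan is *incentive compatible* if, at every $(h^{t-1},z_t)$,

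$$u_\theta(\theta)\ge u_l(\theta)\qquad\text{for all }\theta,l\in\Theta.\tag{3}$$

Utilities are non-negative, so iteration of (3) and monotone convergence show that no reporting strategy improves on truth-telling. Let $P$ be the supremum of (1) over incentive compatible plans.

### 3.2 Recursive representations

**Definition 1.** A *$d$-dimensional representation* of a plan consists of a set $X\subset\mathbb R^d$, a point $x_0\in X$ and Borel maps $g_t,\hat a_t$, continuous in $(x,z)$, that generate the plan through

$$x_t=g_t(x_{t-1},z_t,\theta_{t-1},\theta_t)\in X,\qquad a_t=\hat a_t(x_{t-1},z_t,\theta_{t-1},\theta_t).\tag{4}$$

The argument $\theta_{t-1}$ is omitted at $t=1$. The *dimension* of an economy is the least $d$ for which some optimal plan has such a representation. It is infinite if there is none.

The date and the previous report are free, and the state need have no economic interpretation. Some regularity is indispensable, since a whole history can be coded in the digits of one real number. The next definition replaces regularity with a count of states.

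**Definition 2.** An *$M$-state contract* consists of a random element $\omega$, independent of all shocks, and measurable rules

$$x_t=g_t(x_{t-1},z_t,\theta_t,\omega)\in\{1,\dots,M\},\qquad a_t=\hat a_t(x_{t-1},z_t,\theta_t,\omega)\ge0,$$

with $x_0=1$ and $E\sum_t\beta^{t-1}a_t^2<\infty$. Its payoff is (1). It is incentive compatible if the plan obtained by averaging over $\omega$ is.

This allows unlimited randomization, hidden from the agent. Revealing $\omega$ would only tighten the constraints.

### 3.3 Main results

Let $I=[1,2]$. For finite $K\ge3$, let $\Theta_K=\{1,1+h,\dots,2\}$ with $h=1/(K-1)$. Let $\Theta_\infty=[1,3/2]\cup\{2\}$. Given $\nu$, define the affine space of kernels

$$\mathcal P=\Big\{\pi\in C^3(I^2):\int\pi(\theta,m)\,\nu(dm)=1\text{ for all }\theta\in I\Big\}.$$

For finite $K$, an open set of positive kernels induces an open set of transition matrices.

**Assumption 1.** $z_t$ has a continuous, positive density on a compact interval $Z\subset(0,\infty)$.

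**Theorem 1.** *Let Assumption 1 hold, and fix $\beta\in(0,1)$ and $K\in\{3,4,\dots,\infty\}$. There is a distribution $\nu$ with support $\Theta_K$ and atoms at $1$ and $2$ with the following property. Every neighborhood of $\pi\equiv1$ in $\mathcal P$ contains a non-empty open set $\mathcal O$ such that:*

1. *Each $\pi\in\mathcal O$ is positive, satisfies $\partial^2\log\pi/\partial\theta\,\partial m>0$, and has an almost surely unique optimal plan.*
2. *If $K$ is finite, the dimension is exactly $K$ on an open dense subset $\mathcal O^*$ of $\mathcal O$.*
3. *If $K=\infty$, the dimension is infinite on a dense $G_\delta$ subset $\mathcal O^*$ of $\mathcal O$.*

**Theorem 2.** *In the setting of Theorem 1, let $\pi\in\mathcal O^*$. If $K$ is finite, there is a $c>0$ such that, for all $M$, every incentive compatible $M$-state contract has payoff at most $P-cM^{-2/K}$. If $K=\infty$, then for every $\kappa>0$ there is a $c_\kappa>0$ such that the same holds with the bound $P-c_\kappa M^{-\kappa}$.*

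**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $K\ge8$, $\beta=2^{-1/(K-2)}$, $z_t\equiv1$, and let $\nu$ be uniform. There is a non-empty open set of $K$ distinct tastes in $(0,8)$ and positive transition matrices for which every incentive compatible contract with at most $e^{cK}$ states has payoff below $0.99P$.*

Constraint (3) is invariant to scaling, so the payoff of an optimal plan equals its expected discounted resource cost. The loss in Theorem 3 can therefore be read as one percent of the present value of consumption.

## 4 A recursive dual solution

In Sections 4, 5 and 6.1, Assumption 1 holds and $\Theta=\Theta_K$. Let $\Theta^\circ=\Theta\setminus\{1,2\}$ and

$$\nu=\tfrac14\delta_1+(\tfrac34-\mu)\delta_2+\mu\,\mathrm{Unif}(\Theta^\circ),\tag{5}$$

where $\mu>0$ is chosen below. Write $\bar\theta$ for the mean of $\nu$, $e(\theta)=\theta-\bar\theta$ and $\mathrm{id}(\theta)=\theta$.

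We conjecture that two kinds of constraint bind: every type is indifferent to reporting $2$, and local upward constraints bind at the reports in $\Theta^\circ$. We solve the resulting equations and then verify the conjecture.

### 4.1 A one period system

A *weight* is a continuous linear functional $y$ on $C^1(I)$, with value $\langle y,\varphi\rangle$ at $\varphi$. Signed measures are weights. For $l\in\Theta^\circ$, define the weight $D_l$ by $D_l\varphi=(\varphi(l)-\varphi(l-h))/h$ if $K$ is finite and $D_l\varphi=\varphi'(l)$ if $K=\infty$.

Costs are quadratic, so we look for utilities that are linear in weights. For $C\in C^3(I^3)$ and $z\in Z$, let

$$\Gamma_l(\theta,\theta')=z\theta\theta'+\beta C(l,\theta,\theta'),\qquad(\Gamma_ly)(\theta)=\langle y,\Gamma_l(\theta,\cdot)\rangle .$$

The function $\Gamma_ly$ will be the valuation (2) of report $l$ when the planner attaches weight $y$ to it.

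Let $p\in C(\Theta)$ be the planner's density for the current taste, and let $\zeta\in C(\Theta)$ be the density of her weights on the types' utilities. We seek $w\in C^2(I)$ and weights $\{y_l\}_{l\in\Theta}$ such that, with $u_l=\Gamma_ly_l$,

$$y_1=\lambda_1\delta_1,\qquad y_l=\lambda_l\delta_l+\gamma_lD_l\quad(l\in\Theta^\circ),\tag{6}$$

$$\int p(l)\,y_l\,\nu(dl)=\zeta\nu,\tag{7}$$

$$u_2=w,\qquad u_l(l)=w(l)\quad(l<2),\qquad D_lu_l=D_lw\quad(l\in\Theta^\circ).\tag{8}$$

The weight $y_2$ is unrestricted, because it absorbs a multiplier from every type.

**Lemma 1.** *Let $A>0$ be a constant. For $(C,p)$ near $(A,1)$, all $z\in Z$ and all $\zeta$, the system (6)–(8) has a unique solution. It is a bounded linear function of $\zeta$ and depends analytically on $(C,p,z)$ in operator norm. If $K=\infty$, this holds with $(\lambda_l,\gamma_l)_{l\in\Theta^\circ}$ measured in the $C^1$ norm.*

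*Proof.* See Appendix A. □

Write $w=W(C,p,z)\zeta$ and $\overline W(C,p)=E_zW(C,p,z)$.

### 4.2 The i.i.d. benchmark

Let $C\equiv A$, $b=\beta A$, $\zeta=1$ and $\int p\,d\nu=1$. Put $q=p(1)/4$. Then $\Gamma_ly=z\langle y,\mathrm{id}\rangle\,\mathrm{id}+b\langle y,1\rangle$. By (8), all $y_l$ with $l>1$ have the same mass $\bar\lambda$ and the same first moment $\bar x$, and $(z+b)\lambda_1=z\bar x+b\bar\lambda$.

Set $\Delta=(\bar\theta-1)/(1-q)$ and $s=z\Delta/(z+b)$. Applying (7) to $1$ and $\mathrm{id}$ gives

$$\lambda_1=1+(1-q)s,\qquad\bar\lambda=1-qs,\qquad\bar x=\bar\lambda+\Delta,\qquad\gamma_l=\Delta-(l-1)\bar\lambda,\tag{9}$$

and hence

$$w(\theta)=z\bar\theta+b+z\bar x(\theta-1),\qquad\bar x=\bar\theta+(\bar\theta-1)\frac{q}{1-q}\,\frac{b}{z+b}.\tag{10}$$

Now take $p=1$, so that $q=1/4$. Expected utility $E_z\int w\,d\nu$ equals

$$R(A)=\beta A+E_z\Big[z\bar\theta^2+q(1-q)\Delta^2\frac{z\beta A}{z+\beta A}\Big].$$

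The function $R$ is concave, $R(0)>0$, and $R(A)/A\to\beta$ as $A\to\infty$. It therefore has a unique positive fixed point, which we denote $A$ from now on. By concavity,

$$R'(A)=\beta\big[1+q(1-q)E_zs^2\big]=\beta E_z\big[q\lambda_1^2+(1-q)\bar\lambda^2\big]<1.\tag{11}$$

We have $0<s<\Delta\le1$ and $\bar\lambda>3/4$. As $\mu\to0$, $\Delta\to1$ and $A$ stays bounded, so $s$ stays away from zero. We can thus fix $\mu>0$ so that, for all $z\in Z$,

$$\Delta>\bar\lambda,\qquad\tfrac3{16}s>2\mu,\qquad\int e^3\,d\nu<0.\tag{12}$$

### 4.3 Weights as states

Under the conjectured pattern of binding constraints, the dual Bellman equation takes the form

$$C(l,\theta,\theta')=\int\pi(\theta,m)\,\big[\overline W(C,\pi(l,\cdot))\,\pi(\theta',\cdot)\big](m)\,\nu(dm).\tag{13}$$

**Proposition 1.** *On an open ball $\mathcal U\subset\mathcal P$ around $\pi\equiv1$, equation (13) has a solution $C(\pi)$ that is analytic in $\pi$ and satisfies $C(1)\equiv A$.*

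*Proof.* See Appendix A. □

Fix $C=C(\pi)$. Given a solution of (6)–(8), define the action and the updated weight after report $l$ by

$$a_l=z\langle y_l,\mathrm{id}\rangle,\qquad\zeta'_l(m)=\langle y_l,\pi(\cdot,m)\rangle.\tag{14}$$

Note that $\int\zeta'_l\,d\nu=\langle y_l,1\rangle$. Applying $y_l$ to (13) in the variable $\theta'$ yields

$$u_l(\theta)=\theta a_l+\beta\int\pi(\theta,m)\,\bar w_l(m)\,\nu(dm),\qquad\bar w_l:=\overline W(C,\pi(l,\cdot))\zeta'_l.\tag{15}$$

The *candidate plan* $\alpha^*$ starts from $p=1$ and $\zeta_0=1$. At date $t$ it solves (6)–(8) with $\zeta=\zeta_{t-1}$ and $z=z_t$. After report $l$ it pays $a_l$ and moves to $\zeta_t=\zeta'_l$ and $p=\pi(l,\cdot)$.

For $r>0$, let $\mathcal K$ be the cone of $\zeta\in C(\Theta)$ with mass $\Lambda=\int\zeta\,d\nu>0$ and $\|\zeta/\Lambda-1\|_\infty\le r$. For Lipschitz $G$ on $\Theta$ with $G(2)=0$, define

$$N(G)=\int_{l<2}p(l)\lambda_lG(l)\,\nu(dl)+\int_{\Theta^\circ}p(l)\gamma_lD_lG\,\nu(dl)-\int\zeta G\,d\nu.\tag{16}$$

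The coefficients of $N$ are the multipliers on the constraints that deter the report $2$.

**Lemma 2.** *There are $r,\rho\in(0,1)$ such that, after shrinking $\mathcal U$, the following hold for all $\pi\in\mathcal U$, $p\in\{1\}\cup\{\pi(j,\cdot)\}_{j\in\Theta}$, $z\in Z$ and $\zeta\in\mathcal K$ of unit mass.*

1. *$\pi\ge1/2$, and for all $l$, $\langle y_l,1\rangle\ge1/2$, $a_l>0$ and $\zeta_l'\in\mathcal K$.*
2. *$\beta E_z\int p(l)\langle y_l,1\rangle^2\,\nu(dl)\le\rho$.*
3. *$\gamma_l>0$ on $\Theta^\circ$, and $N(G)\ge0$ whenever $G\ge0$.*
4. *$u_1\le w$ on $I$.*

*Proof.* See Appendix A. □

### 4.4 Incentive compatibility and optimality

It remains to deter false reports in $\Theta^\circ$. In the benchmark these reports are pooled with the report $2$. The relevant constraints hold with equality there, so continuity does not settle them. We perturb in the direction

$$\pi_\varepsilon(\theta,m)=\frac{\exp(\varepsilon e(\theta)e(m))}{\int\exp(\varepsilon e(\theta)e(m'))\,\nu(dm')}.\tag{17}$$

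This is a Gaussian AR(1) transition density, restricted to $\Theta$ and reweighted.

**Proposition 2.** *For all small $\varepsilon>0$, the kernel $\pi_\varepsilon$ has an open neighborhood $\mathcal O\subset\mathcal U$ on which $\partial^2\log\pi/\partial\theta\,\partial m>0$ and the following holds. For all $p,z,\zeta$ as in Lemma 2 and all $l\in\Theta$, $u_l\le w$ on $\Theta$.*

*Proof.* Let $\sigma^2=\int e^2d\nu$. In $C^3(I^2)$,

$$\pi_\varepsilon(\theta,m)=1+\varepsilon e(\theta)e(m)+\tfrac12\varepsilon^2e(\theta)^2\big(e(m)^2-\sigma^2\big)+O(\varepsilon^3).\tag{18}$$

Take $\pi=\pi_\varepsilon$ and $l\in\Theta^\circ$. All error terms below are uniform in $l,p,z,\zeta$.

At $(C,p)=(A,1)$, the weights $y_l$ and $y_2$ agree on affine functions, whatever $\zeta$ is. Hence $d:=\langle y_l-y_2,1\rangle$ and $\langle y_l-y_2,e\rangle$ are $O(\varepsilon)$. With $\Lambda'=\langle y_2,1\rangle\ge1/2$, (14) and (18) give

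$$\zeta_l'-\zeta_2'=d+O(\varepsilon^2),\qquad\zeta'_2=\Lambda'+O(\varepsilon),\qquad\pi(l,\cdot)-\pi(2,\cdot)=-\varepsilon(2-l)e+O(\varepsilon^2).$$

Let $w^0=\overline W(A,1)1$. This function is affine, has $\nu$-mean $A$, and is positive at $1$. Moving $p$ in the direction $e$ lowers $q$. So by (10), the derivative of $\overline W(A,p)1$ in that direction at $p=1$ is $-\chi(\mathrm{id}-1)$ for some $\chi>0$. Therefore

$$\bar w_l-\bar w_2=d\,w^0+\varepsilon(2-l)\Lambda'\chi\,(\mathrm{id}-1)+O(\varepsilon^2).\tag{19}$$

By (15), in the $C^1$ norm,

$$u_l-u_2=(a_l-a_2)\,\mathrm{id}+\beta\int(\bar w_l-\bar w_2)\,d\nu+O(\varepsilon^2).$$

Both $D_l$ and $\delta_l$ annihilate the left side. The first gives $a_l-a_2=O(\varepsilon^2)$, and the second then gives $\int(\bar w_l-\bar w_2)d\nu=O(\varepsilon^2)$. Using this to eliminate $d$ from (19),

$$\bar w_l-\bar w_2=\varepsilon(2-l)\Lambda'\chi\frac{w^0(1)}{A}\,e+O(\varepsilon^2).$$

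Now differentiate (15) twice and use (18). Uniformly on $I$,

$$(u_l-w)''=\beta\varepsilon^3(2-l)\Lambda'\chi\frac{w^0(1)}{A}\int e^3d\nu+O(\varepsilon^4).$$

The factor $2-l$ is bounded away from zero on $\Theta^\circ$, and $\int e^3d\nu<0$. For small $\varepsilon$, the right side is thus negative and bounded away from zero. Also $\partial^2\log\pi_\varepsilon/\partial\theta\,\partial m=\varepsilon$. By Lemma 1 and Proposition 1, both strict inequalities persist on a neighborhood $\mathcal O$ of $\pi_\varepsilon$.

So $u_l-w$ is concave. If $K$ is finite, it vanishes at the adjacent grid points $l-h$ and $l$. If $K=\infty$, it vanishes at $l$ together with its derivative. In either case it is non-positive on $\Theta$. Lemma 2 covers $l=1$, and $u_2=w$. □

**Proposition 3.** *If $\pi\in\mathcal O$, then $\alpha^*$ is incentive compatible and optimal. Every incentive compatible plan or $M$-state contract satisfies*

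$$P-\mathcal F(\alpha)\ \ge\ E\sum_{t\ge1}\beta^{t-1}\frac{(a_t-a^*_t)^2}{2z_t}.\tag{20}$$

*Proof.* See Appendix A. □

**Remark 1.** The proof also applies at $\pi\equiv1$, where $u_l=w$ for all $l>1$. Each $\zeta_t$ is then a constant function, so one state variable suffices.

## 5 The dimension of the state

We now show that a run of $n$ reports of the top taste leads to an $n$-dimensional family of distinct continuation plans.

Let $\mathcal H$ be the Hilbert space of real-valued continuation plans following the taste $2$, with squared norm $E\sum_t\beta^{t-1}a_t^2$. For $\zeta\in C(\Theta)$, let $\alpha(\zeta)$ be generated by (14), starting from $\zeta$ and $p=\pi(2,\cdot)$. This is linear in $\zeta$. Every $\zeta$ is a difference of two elements of $\mathcal K$ with masses of order $\|\zeta\|_\infty$. By Lemma 2, $\zeta\mapsto\alpha(\zeta)$ is therefore bounded into $\mathcal H$.

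Define $(\Pi\varphi)(\theta)=\int\pi(\theta,m)\varphi(m)\,\nu(dm)$.

**Lemma 3.** *Let $\pi\in\mathcal O$. If $\alpha(\zeta)=0$ in $\mathcal H$, then $\int\zeta\,\Pi^i\mathrm{id}\,d\nu=0$ for all $i\ge0$.*

*Proof.* By Step 1 in the proof of Proposition 3 and linearity, $w$ is the truthful utility from $\alpha(\zeta)$. It vanishes almost everywhere and so, by continuity, on $\Theta\times Z$. Then (6) and (8) give $y_l=0$ for $l<2$, and (7) makes $y_2$ a positive multiple of $\zeta\nu$.

The report $2$ has positive probability, so $a_2=0$ and $\alpha(\zeta_2')=0$. The first equality is the claim for $i=0$. Moreover, $\int\zeta_2'\varphi\,d\nu$ is a fixed positive multiple of $\int\zeta\,\Pi\varphi\,d\nu$. The claim follows by induction. □

Let $\zeta_n(z_1,\dots,z_n)$ be the weight reached by $\alpha^*$ when $\theta_1=\dots=\theta_n=2$. Fix an interior point $z^0$ of $Z$ and define

$$J_n(\pi)=\det\Big[\int\frac{\partial\zeta_n}{\partial z_j}(z^0,\dots,z^0)\;\Pi^{i-1}\mathrm{id}\;d\nu\Big]_{i,j=1}^n .$$

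This function is analytic on all of $\mathcal U$, including kernels for which the candidate is not incentive compatible. We may therefore test it at whichever kernels are convenient.

**Lemma 4.** *For every integer $n$ with $3\le n\le K$, $J_n$ is not identically zero on $\mathcal U$.*

*Proof.* Let $\mathbb V$ be the space of polynomials of degree below $n$, and $\mathbb V_0$ the subspace with $\nu$-mean zero. Since $n\le K$, elements of $\mathbb V$ are determined by their values on $\Theta$. Let $\mathcal P_n$ be the affine space of kernels $1+\sum_i\varphi_i(\theta)f_i(m)$ with $\varphi_i\in C^3(I)$ and $f_i\in\mathbb V_0$.

For these kernels $\zeta_n\in\mathbb V$, so $J_n$ is a product of two determinants. The first is that of the functionals $\zeta\mapsto\int\zeta\,\Pi^{i-1}\mathrm{id}\,d\nu$ on $\mathbb V$. The second is the Jacobian of $(z_1,\dots,z_n)\mapsto\zeta_n\in\mathbb V$. Both are analytic on the connected set $\mathcal P_n\cap\mathcal U$, so it suffices to show that neither vanishes identically.

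*The first determinant.* Let $v_0=1,v_1,\dots,v_{n-1}$ be the orthonormal polynomials of $\nu$, so that $\mathrm{id}=\bar\theta+\sigma v_1$. Take $\pi=1+\tau\sum_{i=1}^{n-2}v_{i+1}(\theta)v_i(m)$ with $\tau\ne0$ small. Then $\Pi^i\mathrm{id}=\bar\theta+\sigma\tau^iv_{i+1}$ for $i\le n-2$, and $\Pi^{n-1}\mathrm{id}=\bar\theta$. These functions span $\mathbb V$, so the determinant is non-zero.

*The second determinant.* Let $Y(z)\zeta$ denote $y_2$ at $(C,p)=(A,1)$. The map $Y(z)$ is injective: $y_2=0$ implies $w=0$, then $y_l=0$ for all $l$, and then $\zeta=0$ by (7). For small $\psi\in\mathbb V_0$, put

$$\hat y(\psi,z)=\frac{Y(z)(1+\psi)}{\langle Y(z)(1+\psi),1\rangle}.$$

Let $L$ and $\dot y$ be its derivatives in $\psi$ and $z$ at $(0,z^0)$.

If $Lf=0$, then $Y(z^0)f$ is a multiple of $Y(z^0)1$. So $f$ is constant and hence zero, and $L$ is injective. By (9), $\langle\hat y(0,z),\mathrm{id}\rangle=1+\Delta/\bar\lambda(z)$ and $\bar\lambda'(z)<0$. Hence $\dot y\ne0$.

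We can therefore choose a basis $f_1,\dots,f_{n-1}$ of $\mathbb V_0$ such that the weights $\dot y,Lf_1,\dots,Lf_{n-2}$ are linearly independent. Since $C^3(I)$ is dense in $C^1(I)$, there are $\varphi_1,\dots,\varphi_{n-1}\in C^3(I)$ dual to these weights. The operator $By=\sum_i\langle y,\varphi_i\rangle f_i$ then satisfies $B\dot y=f_1$ and $BLf_i=f_{i+1}$ for $i\le n-2$.

Take $\pi=1+\tau\sum_i\varphi_i(\theta)f_i(m)$ and write $\zeta_t=\Lambda_t(1+\psi_t)$ with $\psi_t\in\mathbb V_0$. By (14),

$$\psi_t=\tau B\hat y_{t,\tau}(\psi_{t-1},z_t),$$

where $\hat y_{t,\tau}$ is analytic in $(\tau,\psi,z)$ and equals $\hat y$ at $\tau=0$. At $(z^0,\dots,z^0)$, the chain rule gives

$$\frac{\partial\psi_n}{\partial z_{n+1-i}}=\tau^i\big(f_i+O(\tau)\big)\quad(1\le i<n),\qquad\frac{\partial\psi_n}{\partial z_1}=O(\tau^n),\qquad\frac{\partial\log\Lambda_n}{\partial z_j}=\frac{\bar\lambda'}{\bar\lambda}+O(\tau).$$

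Expand the Jacobian of $(\log\Lambda_n,\psi_n)$ along the row for $\log\Lambda_n$. The $z_1$ term is $\pm\tau^{n(n-1)/2}(\bar\lambda'/\bar\lambda+O(\tau))$, and every other term has higher order in $\tau$. The Jacobian is thus non-zero for small $\tau\neq0$. □

*Proof of Theorem 1.* Take $\mathcal O$ from Proposition 2, inside the given neighborhood. Part 1 follows from Lemma 2 and Propositions 2 and 3.

A non-zero analytic function on a ball cannot vanish on an open subset. By Lemma 4, each set $\{J_n\ne0\}$ is open and dense in $\mathcal U$. For finite $K$, let $\mathcal O^*=\mathcal O\cap\{J_K\neq0\}$. For $K=\infty$, let $\mathcal O^*=\mathcal O\cap\bigcap_{n\ge3}\{J_n\ne0\}$, which is dense in $\mathcal O$ by Baire's theorem.

Suppose $\pi\in\mathcal O$ and $J_n(\pi)\ne0$. By Lemma 3, the $C^1$ map $\mathbf z\mapsto\alpha(\zeta_n(\mathbf z))$ has an injective derivative at $(z^0,\dots,z^0)$. Hence there are a cube $\mathcal Z\subset Z^n$ and a constant $c_0>0$ such that

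$$\|\alpha(\zeta_n(\mathbf z))-\alpha(\zeta_n(\mathbf z'))\|_{\mathcal H}\ge c_0|\mathbf z-\mathbf z'|\qquad(\mathbf z,\mathbf z'\in\mathcal Z).\tag{21}$$

Consider a $d$-dimensional representation of an optimal plan. By (20), this plan equals $\alpha^*$ almost surely. Both are continuous in prices, so for almost every taste history they agree at all price histories.

Let $x_n(\mathbf z)$ be the state after $n$ reports of $2$, a taste history with positive probability. If $x_n(\mathbf z)=x_n(\mathbf z')$, the two continuation plans coincide, and (21) gives $\mathbf z=\mathbf z'$. Thus $x_n$ is a continuous injection of an $n$-dimensional cube into $\mathbb R^d$. By Brouwer's invariance of domain theorem, this requires $d\ge n$.

This proves part 3 and the lower bound in part 2. For finite $K$, the state $x_t=\zeta_t\in\mathbb R^K$ gives a $K$-dimensional representation. □

**Remark 2.** The lower bound is unchanged if the maps in (4) may depend on the entire history of reports.

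**Remark 3.** The proof of Proposition 2 also applies to the Taylor polynomial in (18), which lies in every $\mathcal P_n$. On $\mathcal P_n$, the weights remain in the $n$-dimensional space $\mathbb V$. So for each finite $n$ with $3\le n\le K$, there are monotone kernels of rank at most $n$ whose dimension is exactly $n$. Reductions based on the rank of the kernel are thus also sharp.

## 6 Approximation

### 6.1 Rates

*Proof of Theorem 2.* Let $J_n(\pi)\ne0$, and fix an incentive compatible $M$-state contract and a value of $\omega$. After date $n$, the contract has at most $M$ continuation plans.

By (21), the set of $\mathbf z\in\mathcal Z$ for which $\alpha(\zeta_n(\mathbf z))$ is within distance $\eta$ of a given continuation has diameter at most $2\eta/c_0$. Take $\eta=c_1M^{-1/n}$, with $c_1>0$ small and independent of $M$. The $M$ sets then cover at most half the volume of $\mathcal Z$.

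Hence, with probability bounded away from zero, the contract's continuation is at distance at least $\eta$ from the optimal one. Averaging over $\omega$ and using (20) gives a loss of at least a constant times $M^{-2/n}$. Take $n=K$ if $K$ is finite, and any $n\ge\max\{3,2/\kappa\}$ otherwise. □

### 6.2 A fixed welfare loss

Now let $z_t\equiv1$, $n=K-2\ge6$, $\beta=2^{-1/n}$ and $S=\sum_{i=1}^n\beta^{i-1}\ge n/2$. Call date $jn+i$ *season* $i\in\{1,\dots,n\}$ of *year* $j\ge0$. We label shocks separately from the tastes they carry, and begin with a limit economy that has two kinds of shock.

- Two *regular* shocks, low and high, carry tastes $4$ and $7$. Each is followed by low or high with equal probability.
- The $n$ *seasonal* shocks follow a deterministic cycle. One carries taste $1$ and the others taste $0$.

The first shock is uniform. *Seasonal agent $i$* is the one whose taste is $1$ in season $i$.

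A planner with ample memory can keep a separate account for each season. Suppose she offers the following menu at date 1. Seasonal contract $i$ pays $4.01$ in season $i$ and nothing otherwise. The flexible contract lets the agent choose $\xi\in\{-1,1\}$ at each date of an even year. It pays $4+\xi/2$ at that date and $4-\xi$ one year later.

**Lemma 5.** *In the limit economy, every best response to this menu gives the planner a payoff above $48.75\,S/K$.*

*Proof.* To seasonal agent $i$, the flexible contract is worth the same as a payment of $4$ in each of his seasons, whatever he chooses. He therefore strictly prefers seasonal contract $i$.

A regular agent obtains at least $24S\ge72$ from the flexible contract and at most $70$ from a seasonal one. The choice $\xi$ changes his utility by $\xi(\theta_t-5.5)/2$. So he chooses $\xi=1$ when his shock is high and $\xi=-1$ when it is low.

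Paying $4$ to every agent with a positive taste contributes $20+8-4=24$ per date to $K\mathcal F$, or $48S$ in total. Each date of an even year adds $2(\frac34-\frac18-\frac14)=\frac34$, which sums to $S$. The extra $0.01$ costs less than $0.07S$. □

For an upper bound, consider the following deviation by seasonal agent $i$. He reports high in season $i$ and tosses a fair coin between low and high at all other dates. Let $V_i$ be his truthful utility and $\tilde V_i$ his utility from this deviation. Define

$$\mathcal L=K\mathcal F+3\sum_{i=1}^n(V_i-\tilde V_i).\tag{22}$$

Incentive compatibility implies $K\mathcal F\le\mathcal L$.

**Lemma 6.** *There is a universal $c>0$ such that the following holds in the limit economy. For every contract with $M\le e^{cK}$ states, the undiscounted date $t$ term of $\mathcal L$ is at most $24+\eta_t$, where $\eta_t\ge0$ and $\sum_t\beta^{t-1}\eta_t\le S/8$.*

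*Proof.* It suffices to argue for fixed $\omega$. Let $t=jn+i$. Truthful seasonal agents contribute at most $\max_a(4a-a^2/2)=8$ in total, and so does the low regular shock. The remaining contribution is

$$E[7a_t-a_t^2/2\mid\text{high at }t]-3\tilde E[a_t].\tag{23}$$

Here $E$ refers to i.i.d. regular reports and $\tilde E$ to the deviation of agent $i$.

Let $x=x_{jn}$ be the state at the start of year $j$, and let $X_i$ be the vector of season $i$ reports in earlier years. Under $E$, the vectors $X_1,\dots,X_n$ are independent. Their mutual informations $\mathcal I_i$ with $x$ therefore satisfy $\sum_i\mathcal I_i\le\log M$.

Let $\ell(x)$ be the likelihood ratio of $x$ under the deviation relative to $E$. The deviation conditions $X_i$ on a value of probability $2^{-j}$. Hence $\ell\le2^j$ and $E[\ell\log\ell]\le2^j\mathcal I_i$. On $[0,2^j]$ we have $\ell\log\ell-\ell+1\ge2^{-j-1}(\ell-1)^2$, so

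$$E(\ell-1)^2\le2\cdot4^j\,\mathcal I_i.$$

The reports in year $j$ before date $t$ are independent fair coin tosses under both laws. So (23) equals $E[(7-3\ell)a_t-a_t^2/2\mid\text{high at }t]$. Since $a_t\ge0$ and $E\ell=1$, this is at most

$$\tfrac12E\big[\max\{7-3\ell,0\}^2\big]\le8+\min\{16.5,\ 9\cdot4^j\mathcal I_i\}.$$

Let $\eta_t$ be the last term. Using $n\le2S$ and $\log M\le2cn$,

$$\sum_t\beta^{t-1}\eta_t\le2S\sum_{j\ge0}2^{-j}\min\{16.5,\ 18\cdot4^jc\}.$$

The series does not depend on $K$, and it tends to zero with $c$ by dominated convergence. □

In the limit economy, small memory thus limits $K\mathcal F$ to $48.125S$, while the menu attains more than $48.75S$. Appendix A extends these bounds to nearby economies with distinct positive tastes and full support, which proves Theorem 3.

## 7 Conclusion

Primal and dual recursive methods assign one state variable to each Markov type. This paper shows that the optimal contract itself can require all of them. Single crossing, monotone likelihood ratios, full support and weak persistence do not together guarantee a smaller state, or even a finite dimensional one. A second family of economies shows that limited memory can cost a fixed share of welfare.

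These are results about particular open sets of economies with square-root utility. Theorems 1 and 2 use public price risk and a taste distribution with a heavy, isolated top value. Theorem 3 uses non-monotone transitions and a discount factor that rises with $K$. We have not determined whether infinite dimension arises for atomless taste distributions on an interval, or without public risk.

## Appendix A: Proofs

**Proof of Lemma 1.** Let $b=\beta A$. At $C\equiv A$, the conditions (8) for $l\in\Theta^\circ$ read

$$\begin{pmatrix}zl^2+b&zl\\ zl&z\end{pmatrix}\begin{pmatrix}\lambda_l\\ \gamma_l\end{pmatrix}=\begin{pmatrix}w(l)\\ D_lw\end{pmatrix},$$

and for $l=1$ they read $(z+b)\lambda_1=w(1)$. The matrix is positive definite, with determinant $zb$. For $C$ near $A$, these equations therefore determine each $y_l$, $l<2$, as a bounded linear function of $w$. If $K=\infty$, the matrix entries involve at most two derivatives of $C$, so the coefficients are $C^1$ in $l$.

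Let $Hw=\int_{l<2}p(l)y_l\,\nu(dl)$. Equation (7) gives $p(2)\nu\{2\}\,y_2=\zeta\nu-Hw$. The remaining condition $u_2=w$ becomes

$$\big(p(2)\nu\{2\}+\Gamma_2H\big)w=\Gamma_2(\zeta\nu).\tag{24}$$

This is an equation in $C^2(I)$, since $\Gamma_2$ maps weights boundedly into $C^2(I)$.

At $(C,p)=(A,1)$, the form $\langle Hw,\varphi\rangle$ is symmetric and positive semidefinite. Also $\Gamma_2$ has rank two and $\langle y,\Gamma_2y\rangle\ge0$. If $w$ solves (24) with $\zeta=0$, applying $Hw$ gives

$$\nu\{2\}\langle Hw,w\rangle+\langle Hw,\Gamma_2Hw\rangle=0.$$

Hence $\langle Hw,w\rangle=0$, so $Hw=0$ and then $w=0$. The operator in (24) is thus an injective finite rank perturbation of a multiple of the identity, and is invertible. Since $Z$ is compact, it remains invertible for all $z\in Z$ and $(C,p)$ near $(A,1)$. The solution is built from bounded multilinear maps and inversions in Banach algebras, so it is analytic. □

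**Proof of Proposition 1.** Let $\Phi(C,\pi)$ be the right side of (13). The operator in (24) is linear in $p$. With $p=\pi(l,\cdot)$, it defines an element of the Banach algebra of $C^3$ functions of $l$ with values in the continuous operator-valued functions of $z$. This element is analytic in $(C,\pi)$ and invertible at $(A,1)$. The other operations in (13) are bounded and multilinear. So $\Phi$ is an analytic map into $C^3(I^3)$ near $(A,1)$.

For every $C$, the function $\Phi(C,1)$ is constant, and for constant $C$ it equals $R(C)$. Thus $\Phi(A,1)=A$. The derivative $\partial_C\Phi(A,1)$ takes values in the constants and multiplies constants by $R'(A)$. Since $R'(A)<1$ by (11), the operator $\mathrm{Id}-\partial_C\Phi(A,1)$ is invertible.

The analytic implicit function theorem states that an analytic equation between Banach spaces, with an invertible partial derivative at a solution, has a locally unique analytic solution map (Deimling 1985, §15). It gives the result. □

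**Proof of Lemma 2.** First let $\pi=p=\zeta=1$. By (9), all masses exceed $3/4$ and all actions are positive. The expression in part 2 equals $R'(A)<1$. By (12), $0<\Delta-\bar\lambda\le\gamma_l\le1$. The function $u_1-w$ vanishes at $1$ and has derivative $z(s-\Delta)<0$.

For finite $K$, each point of $\Theta^\circ$ has mass $m_0=\mu/(K-2)$, and $m_0/h\le2\mu$. Sum (16) by parts. The coefficient of $G(1)$ is

$$\tfrac3{16}s-\frac{m_0\gamma_{1+h}}{h}\ \ge\ \tfrac3{16}s-2\mu>0.$$

The coefficient of $G(l)$ for $l\in\Theta^\circ$ is $m_0(2\bar\lambda-1)>0$, with an additional $m_0(\Delta-\bar\lambda)/h>0$ at $l=2-h$.

For $K=\infty$, integration by parts gives, for general $p$ and $\zeta$,

$$N(G)=\Big[\tfrac14\big(p(1)\lambda_1-\zeta(1)\big)-2\mu(p\gamma)(1^+)\Big]G(1)+2\mu\,(p\gamma)(\tfrac32)\,G(\tfrac32)+2\mu\int_1^{3/2}\big[p\lambda-\zeta-(p\gamma)'\big]G\,dl.$$

At the benchmark, the first bracket is at least $\frac3{16}s-2\mu>0$, the second coefficient is positive, and the last bracket equals $2\bar\lambda-1>0$.

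All of these strict inequalities are uniform in $l$ and $z$. By Lemma 1 and Proposition 1, they persist when $\|\zeta-1\|_\infty\le r$ and $\pi\in\mathcal U$, for $r$ and $\mathcal U$ small. The equality $u_1(1)=w(1)$ holds throughout by (8).

Finally, by (14), $\|\zeta'_l/\langle y_l,1\rangle-1\|_\infty$ is at most a constant times $\|\pi-1\|_{C^1}$. With $r$ fixed, shrink $\mathcal U$ until this is at most $r$ and $\pi\ge1/2$. □

**Proof of Proposition 3.**

*Step 1: the candidate is feasible.* Let $\Lambda_t=\int\zeta_t\,d\nu$ and let $w_t$ be the date $t$ solution of (6)–(8). By Lemma 2 and linearity, $\zeta_t\in\mathcal K$ and $a_t^*>0$. Both $a^*_t$ and $\|w_t\|$ are bounded by a constant times $\Lambda_{t-1}$, and

$$\beta E[\Lambda_t^2\mid h^{t-1}]\le\rho\,\Lambda_{t-1}^2.\tag{25}$$

So $\alpha^*$ is a plan. By (8) and (15),

$$w_t(\theta_t)=\theta_ta_t^*+\beta E[w_{t+1}(\theta_{t+1})\mid h^t].$$

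When this is iterated, the remainder vanishes by (25). Hence $w_t(\theta_t)=U_t(h^t)$ at every history, and the functions $u_l$ in (8) are the true valuations (2). Proposition 2 gives $u_l(\theta)\le w(\theta)=u_\theta(\theta)$, which is (3).

*Step 2: a one period inequality.* Let $\alpha$ be any incentive compatible plan. At a given $(h^{t-1},z_t)$, let $\tilde u_l$ be its valuations and put $\tilde U(\theta)=\tilde u_\theta(\theta)$. The symbols $p$, $\zeta$ and $y_l$ continue to refer to the candidate at the same history.

The taste $2$ has positive probability, so $\tilde U(2)<\infty$ almost surely. Utilities are non-negative and $\pi\ge1/2$. By (2), $\|\tilde u_l\|_{C^1(I)}$ is therefore at most a constant times $\tilde u_l(2)\le\tilde U(2)$. It follows that $\tilde U=\sup_l\tilde u_l$ is Lipschitz on $\Theta$.

For finite $K$, (3) gives $D_l\tilde u_l\ge D_l\tilde U$. For $K=\infty$, the function $\tilde U-\tilde u_l$ is minimized at $l$, so $D_l\tilde u_l=D_l\tilde U$ for almost every $l$.

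Let $G=\tilde U-\tilde u_2$, so that $G\ge0$ and $G(2)=0$. By (7) and part 3 of Lemma 2,

$$\int p(l)\langle y_l,\tilde u_l\rangle\,\nu(dl)=\int\zeta\tilde u_2\,d\nu+\int_{l<2}p(l)\langle y_l,\tilde u_l-\tilde u_2\rangle\,\nu(dl)\ \ge\ \int\zeta\tilde U\,d\nu+N(G)\ \ge\ \int\zeta\tilde U\,d\nu.\tag{26}$$

For $\alpha=\alpha^*$, both inequalities are equalities by (8).

*Step 3: summation.* With $U_t$ now the utilities of $\alpha$, let

$$X_t=\int\zeta_t(m)\,E_zU_{t+1}(h^t,m,z)\,\nu(dm)\ge0.$$

Then $X_0$ is the agent's expected utility. By (2) and (14), inequality (26) implies

$$X_{t-1}\le E\big[a_t^*a_t/z_t+\beta X_t\mid h^{t-1}\big].$$

Also $X_t\le4\Lambda_tE[U_{t+1}\mid h^t]$. By the Cauchy–Schwarz inequality,

$$\beta^tEX_t\le4\big(\beta^tE\Lambda_t^2\big)^{1/2}\Big(\frac{4}{1-\beta}\,E\sum_{s>t}\beta^{s-1}a_s^2\Big)^{1/2}\longrightarrow0.$$

Consequently,

$$E\sum_t\beta^{t-1}\theta_ta_t\le E\sum_t\beta^{t-1}\frac{a^*_ta_t}{z_t},$$

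with equality for $\alpha^*$. Both sides are linear in the plan, so the inequality extends to incentive compatible $M$-state contracts. Subtracting costs and completing the square gives

$$\mathcal F(\alpha)\le\mathcal F(\alpha^*)-E\sum_t\beta^{t-1}\frac{(a_t-a_t^*)^2}{2z_t}.$$

This proves optimality and (20). □

**Proof of Theorem 3.** Fix $K$. Consider economies with distinct tastes in $(0,8)$ and positive transition matrices that are close to the limit economy.

*The optimal value.* Offer the menu of Lemma 5. The agent's pure strategies form a compact set in the product topology. Payments are bounded, so both parties' payoffs are jointly continuous in the strategy and the economy. Limits of best responses are therefore best responses. By Lemma 5, every best response in a sufficiently close economy gives $K\mathcal F>48.75S$.

The plan induced by a best response satisfies (3). Otherwise, since every history has positive probability, a misreport would yield a better strategy. Thus $KP>48.75S$.

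*Contracts with few states.* Take an incentive compatible contract with $M\le e^{cK}$, where $c$ is from Lemma 6. We may assume $\mathcal F\ge0$. Since $\theta a-a^2/2\le64-a^2/4$, this gives

$$E\sum_t\beta^{t-1}a_t^2\le\frac{256}{1-\beta}.\tag{27}$$

Define $\mathcal L$ by (22) in the nearby economy, identifying seasonal agent $i$ by his first shock. It has the form

$$\mathcal L=\sum_t\beta^{t-1}\sum_{h^t}E_\omega\big[c_1(h^t)\,a_t(h^t)-\tfrac12c_2(h^t)\,a_t(h^t)^2\big].$$

Here $c_2(h^t)$ is $K$ times the probability of $h^t$, and $c_1\le32c_2$. Both coefficients are continuous in the economy, and each summand is at most $512\,c_2(h^t)$.

Choose $T$ so that the dates after $T$ contribute at most $S/16$. The finitely many histories up to $T$ are of two kinds.

- If a history has probability zero in the limit economy, the positive part of its contribution tends to zero. Both limiting coefficients vanish, because the deviations use only regular reports.
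- If it has positive probability in the limit economy, (27) bounds $E_\omega a_t(h^t)^2$. Replacing its coefficients by their limits then has a vanishing effect, uniformly over the contracts considered.

By Lemma 6, the sum up to $T$ with limiting coefficients is at most $48S+S/8$. In all sufficiently close economies, therefore,

$$K\mathcal F\le\mathcal L\le48.25S<0.99\times48.75S<0.99\,KP.$$

These economies form a non-empty open set. □
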